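\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\providecommand{\keywords}[1]{{\small\textbf{Keywords.} #1}}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\i}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator{\Id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\spe}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

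\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Wave equation with hyperbolic boundary condition: the exact decay rate for every convex planar obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the wave equation in the planar region between a convex obstacle and a smooth enclosing boundary. The boundary of the obstacle carries an undamped wave equation with the same speed, and a Robin velocity feedback acts on all of the remaining boundary. With no smoothness assumption on the obstacle, we determine the uniform decay rate of strong solutions, up to multiplicative constants, by an explicit formula involving the curvature measure. The system is never exponentially stable, and the rate in the energy norm always lies between $t^{-3}$ and $t^{-2}$. It is $t^{-2}$ for polygons, it is $t^{-3}$ if and only if the affine perimeter is positive, and every intermediate power occurs. The proof uses complex scaling to reduce the radiation of boundary waves to a heat equation on the half-line.
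\end{abstract}

\keywords{Wave equation, dynamic boundary conditions, indirect stabilization, optimal decay rates, convex curves, complex scaling.}

\section{Introduction and main results}

\subsection{Background}

Let $K \subset \R^2$ be a compact convex set with non-empty interior, contained in a bounded domain $\O$ with smooth boundary. We write $\Omega \triangleq \O \setminus K$, $\Gamma_0 \triangleq \partial K$, $\Gamma_1 \triangleq \partial \O$ and $\Gamma \triangleq \Gamma_0 \cup \Gamma_1$. The curve $\Gamma_0$ has length $L$ and is parametrized counterclockwise by its arclength $s \in \R/L\Z$. Our object of study is the feedback system
\begin{subequations}
\label{eq:pde}
\begin{align}
&\partial_{tt}u - \Delta u = 0 & &\mbox{in}~ \Omega \times (0, +\infty), \\
\label{eq:hbc}
&\partial_{tt}u - \partial_{ss} u = - \partial_\nu u & &\mbox{on}~ \Gamma_0 \times (0, +\infty), \\
&\partial_\nu u + u = - \alpha \partial_t u & & \mbox{on}~ \Gamma_1 \times (0, + \infty),
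\end{align}
\end{subequations}
where $\alpha > 0$ and $\nu$ is the unit normal pointing out of $\Omega$. Equation \eqref{eq:hbc} describes a closed string wrapped around the obstacle. The string has no damping of its own and can lose energy only by radiating into $\Omega$.

This stabilization problem was introduced by Vanspranghe \cite{vanspranghe} for smooth domains in any dimension. He proved semi-uniform stability and, under multiplier conditions that force $\Gamma_0$ to have positive curvature, the rate $t^{-1/2}$ for the energy norm of strong solutions. He left exponential stability open.

Related work treats other positions of the damping or other speeds. When the dynamic boundary is itself damped, Buffe \cite{buffe} obtained logarithmic decay, and Parada and Vanspranghe \cite{parada} showed that under geometric control the energy decays like $1/t$, an exponent which is sharp in the disk. In an annulus, observability from the outer circle holds if boundary waves are faster than interior waves and fails if they are slower \cite{bdem}. The positive result was extended to smooth strongly convex obstacles in \cite{cemz}; see also the survey \cite{cmr}. System \eqref{eq:pde} sits at the threshold between these two regimes.

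The present article determines the decay rate of \eqref{eq:pde} for every $K$ and $\O$ as above. Two difficulties have to be overcome.
\begin{enumerate}
\item Since the two speeds agree, waves on the string lie in the glancing set. They radiate only through diffraction, and we need matching upper and lower bounds for this lower-order effect.
\item The curvature of $\Gamma_0$ is only a measure. Corners, segments and Cantor-like pieces may coexist at all scales, so neither Airy functions nor wedge solutions provide a local model.
\end{enumerate}

As in \cite{vanspranghe}, we work in the frequency domain. We borrow two classical ideas from diffraction theory. One is complex scaling up to the boundary, developed for smooth strictly convex obstacles in \cite{harge,sjostrand}. The other is the parabolic approximation of Leontovich and Fock \cite{fock}. For the scaling angle $\pi/4$, their equation becomes a heat equation with a complex potential. We extract from it two-sided bounds on the radiated energy, and we justify the approximation with constants that do not depend on the obstacle. To return to $\Omega$ we use multipliers of Rellich--Morawetz type \cite{morawetz}, together with a frequency domain version of the tangential trace estimate of Lasiecka and Triggiani \cite{lasiecka}, which removes any geometrical condition on $\Gamma_1$. Convexity and dimension two are both used in an essential way; we do not treat other cases.

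\medskip
\textbf{Notation.} For a domain or curve $Y$, $\|\cdot\|_Y$ is the norm of $L^2(Y)$. For a normed space $E$, $\|\cdot\|_E$ is its norm and $\L(E)$ is the space of bounded operators on $E$. Primes denote arclength derivatives. The letters $c$ and $C$ stand for positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$, $\O$ and $\alpha$. We write $a \asymp b$ when $cb \leq a \leq Cb$.

\subsection{Main statements}

We use the energy space $\H \triangleq V \times H$ of \cite{vanspranghe}, where
\begin{equation}
H \triangleq L^2(\Omega) \times L^2(\Gamma_0), \qquad V \triangleq \{ u \in H^1(\Omega) : u_{|\Gamma_0} \in H^1(\Gamma_0) \}.
\end{equation}
System \eqref{eq:pde} defines a contraction semigroup $\{\S_t\}$ on $\H$ with generator $-\A$; see Subsection \ref{sec:prel}. The best decay rate that is valid for all strong solutions, relative to the graph norm of their initial data, is
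\begin{equation}
\varrho(t) \triangleq \|\S_t (\A + \Id)^{-1}\|_{\L(\H)}.
\end{equation}

The tangent angle of $\Gamma_0$ is a nondecreasing function of $s$. Its derivative is the \emph{curvature measure} $\kappa$, which has total mass $2\pi$. By a \emph{partition} we mean a finite family $\mathcal{P}$ of disjoint open arcs whose closures cover the curve. In particular, atoms of $\kappa$ at the endpoints are not counted in the sums below. Denoting by $|I|$ the length of an arc $I$, we let
\begin{equation}
\label{eq:Sigma}
\Sigma(t) \triangleq \inf \Big\{ \sum_{I \in \mathcal{P}} |I|^{1/2} : \mathcal{P} \mbox{ is a partition with } \sum_{I \in \mathcal{P}} |I| \kappa(I) \leq \frac{1}{t} \Big\}.
\end{equation}
This is the cost of approximating $\Gamma_0$ by a polygon with accuracy $1/t$, when each side costs the square root of its length.

\begin{theorem}
\label{th:rate}
For every compact convex $K \subset \R^2$ with non-empty interior, every smooth bounded domain $\O \supset K$ and every $\alpha > 0$,
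\begin{equation}
\varrho(t) \asymp \frac{1}{t^2 \, \Sigma(t)^2}, \qquad t \geq 1.
\end{equation}
\end{theorem}

To state some consequences, let $\kappa_{\mathrm{ac}}$ be the density of the absolutely continuous part of $\kappa$. The number $\int_{\Gamma_0} \kappa_{\mathrm{ac}}^{1/3} \, \d s$ is the classical \emph{affine perimeter} of $K$; see \cite{ludwig}.

\begin{corollary}
\label{co:rates}
Under the assumptions of Theorem \ref{th:rate}, the following hold.
\begin{enumerate}[label={(\alph*)}]
\item \label{it:all} We have $c t^{-3} \leq \varrho(t) \leq C t^{-2}$ for $t \geq 1$. In particular, $\{\S_t\}$ is not exponentially stable.
\item \label{it:polygon} If $K$ is a polygon, then $\varrho(t) \asymp t^{-2}$.
\item \label{it:affine} If the affine perimeter of $K$ is positive, for instance if $\Gamma_0$ is of class $\mathcal{C}^{1,1}$, then $\varrho(t) \asymp t^{-3}$. Otherwise, $t^3 \varrho(t) \to + \infty$.
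\item \label{it:holder} Let $1/2 < p < 1$. If $\Gamma_0$ is of class $\mathcal{C}^{1,p}$, then $\varrho(t) \leq C t^{-1-2p}$. There is a convex obstacle of this class for which $\varrho(t) \asymp t^{-1-2p}$.
\end{enumerate}
\end{corollary}

Thus, for the planar ring-shaped examples of \cite{vanspranghe}, the true rate is $t^{-3}$ rather than $t^{-1/2}$. Theorem \ref{th:rate} is derived from a frequency domain statement. For $\omega > 0$, let
\begin{equation}
\label{eq:gamma}
\gamma(\omega) \triangleq \inf_{\mathcal{P}} \sum_{I \in \mathcal{P}} \Big\{ |I| \kappa(I) + \big(|I|/\omega\big)^{1/2} \Big\},
\end{equation}
and let $\F \triangleq \{2\pi n/L : n = 0, 1, 2, \dots\}$ be the set of frequencies of the free string.

\begin{theorem}
\label{th:res}
Under the assumptions of Theorem \ref{th:rate},
\begin{equation}
\label{eq:res}
\|(\A + \i \omega \Id)^{-1}\|_{\L(\H)} \leq \frac{C}{\gamma(|\omega|)}, \qquad \omega \in \R, \ |\omega| \geq 1.
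\end{equation}
Moreover, for every large $k \in \F$, $\A$ has an eigenvalue $\lambda_k$ such that
\begin{equation}
\label{eq:eig}
\re \lambda_k \asymp \gamma(k), \qquad |\lambda_k + \i k| \leq C \gamma(k)^{1/4}.
\end{equation}
\end{theorem}

Here is an informal reading of \eqref{eq:gamma}. Along an almost straight arc $I$, a boundary wave of frequency $k$ drags an interior layer of width $(|I|/k)^{1/2}$. It sheds that layer once the tangent has turned by an angle of order $(k|I|)^{-1/2}$, which is when the two terms in \eqref{eq:gamma} balance. So $\gamma(k)$ measures the fraction of energy lost in one lap.

Section \ref{sec:rad} makes this precise in the exterior of $K$, and Section \ref{sec:helm} transfers the result to $\Omega$. Theorems \ref{th:rate} and \ref{th:res} and Corollary \ref{co:rates} are proved in Section \ref{sec:res}.

\subsection{Preliminaries and operator model}
\label{sec:prel}

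The function $\gamma$ is nonincreasing and $\omega^{1/2}\gamma(\omega)$ is nondecreasing. Hence $\gamma$ is continuous and takes comparable values at comparable frequencies. Cutting every arc of a partition into $n$ equal pieces gives
\begin{equation}
\label{eq:increase}
\gamma(n^3 \omega) \leq \gamma(\omega)/n, \qquad n = 1, 2, \dots
\end{equation}
Since also $\sum |I|^{1/2} \geq L^{1/2}$, we get
\begin{equation}
\label{eq:gamma-range}
c \omega^{-1/2} \leq \gamma(\omega) \leq C \omega^{-1/3}, \qquad \omega \geq 1.
\end{equation}

We place the origin in the interior of $K$, so that $x \cdot \nu \leq -c$ a.e.\ on $\Gamma_0$. We also fix $\chi \in \mathcal{C}_c^\infty(\O)$ with $0 \leq \chi \leq 1$ and $\chi = 1$ near $K$.

The set $\Omega$ is a Lipschitz domain. For $u \in H^1(\Omega)$ with $\Delta u \in L^2(\Omega)$, a theorem of Ne\v{c}as states that $u_{|\Gamma} \in H^1(\Gamma)$ if and only if $\partial_\nu u \in L^2(\Gamma)$ \cite[Theorem 4.24]{mclean}. Thanks to $\chi$, this applies to $\Gamma_0$ and $\Gamma_1$ separately. Moreover, $\mathcal{C}^\infty(\overline{\Omega})$ is dense in the space of functions with all these properties, for its natural norm; see \cite{costabel} and \cite[Appendix A]{moiola}. Such functions therefore satisfy the Rellich identity
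\begin{multline}
\label{eq:rellich}
\int_\Omega 2 \re \big( [(\nabla h) \nabla u] \cdot \nabla \overline{u} - f\, h \cdot \nabla \overline{u} \big) + \{\omega^2 |u|^2 - |\nabla u|^2\} \dive h \, \d x \\
= \int_\Gamma (h \cdot \nu) \{ |\partial_\nu u|^2 + \omega^2 |u|^2 - |\partial_\tau u|^2 \} + 2 (h \cdot \tau) \re (\partial_\nu u \, \partial_\tau \overline{u}) \, \d s.
\end{multline}
Here $\omega$ is real, $f \triangleq -\Delta u - \omega^2 u$, $h$ is a real Lipschitz vector field, and $\tau$ is the unit tangent.

Because $\Gamma_0$ is rough, we define $\A$ variationally. We equip $V$ with the Hilbert norm given by $\|u\|_V^2 \triangleq \|\nabla u\|^2_\Omega + \|u'\|^2_{\Gamma_0} + \|u\|^2_{\Gamma_1}$ and view it as a dense subspace of $H$. A pair $[u, v] \in V \times V$ belongs to $\D(\A)$ if there is $g \in H$ such that
\begin{equation}
(u, w)_V + \alpha \int_{\Gamma_1} v \overline{w} \, \d s = (g, w)_H \quad \mbox{for all}~ w \in V,
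\end{equation}
and then $\A[u, v] \triangleq [-v, g]$. We have $\re(\A[u,v], [u,v])_\H = \alpha \|v\|^2_{\Gamma_1}$. By the Riesz theorem $\A$ is invertible, and $\A^{-1}$ is compact because the maps $V \to H$ and $V \to L^2(\Gamma_1)$ are. The Lumer--Phillips theorem then provides the contraction semigroup $\{\S_t\}$.

If $[u, v]$ is an eigenvector for an imaginary eigenvalue, then $u = \partial_\nu u = 0$ on $\Gamma_1$. The extension of $u$ by zero solves a Helmholtz equation in $\R^2 \setminus K$, so it vanishes by analyticity. Thus, as in \cite{vanspranghe},
\begin{equation}
\label{eq:no-spectrum}
\spe(\A) \cap \i\R = \emptyset.
\end{equation}

\section{Radiation of boundary waves}
\label{sec:rad}

Let $\Omega_\infty \triangleq \R^2 \setminus K$. For $k \in \F$, let $E_k \subset L^2(\Gamma_0)$ be the span of $e^{\i k s}$ and $e^{-\i k s}$. The next result is the core of the paper. It matters that its constants do not depend on the absorption parameter $\eta$.

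\begin{proposition}
\label{prop:rad}
There exist $\eta_0 \in (0,1]$ and $k_0 > 0$ with the following property. For $0 < \eta \leq \eta_0$, $k \in \F$ with $k \geq k_0$, and $\theta \in E_k$, the solution $U \in H^1(\Omega_\infty)$ to
\begin{equation}
\Delta U + (k^2 + \i \eta k) U = 0 \quad \mbox{in}~ \Omega_\infty, \qquad U = \theta \quad \mbox{on}~ \Gamma_0
\end{equation}
satisfies
\begin{equation}
\eta \|U\|^2_{\Omega_\infty} \asymp \gamma(k) \|\theta\|^2_{\Gamma_0}, \qquad \|\nabla U\|_{\Omega_\infty} \leq C k \|U\|_{\Omega_\infty}.
\end{equation}
\end{proposition}

We first study the boundary layer of a long smooth curve at unit frequency. Throughout the section,
\[
z \triangleq e^{\i \pi/4}.
\]
Let $\Lambda \geq 2\pi$ and let $\kappa$ be a smooth positive function on $\R/\Lambda\Z$ with integral $2\pi$. Define
\begin{equation}
\label{eq:G}
G \triangleq \inf_{\mathcal{P}} \sum_{I \in \mathcal{P}} \big\{ |I|\kappa(I) + |I|^{1/2} \big\}, \qquad \mbox{so that} \quad \Lambda^{1/2} \leq G \leq 7 \Lambda.
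\end{equation}
We consider the problem
\begin{equation}
\label{eq:heat}
\phi_s = \tfrac{1}{2} \phi_{rr} - \overline{z} \kappa(s) r \phi \quad \mbox{on}~ (\R/\Lambda\Z) \times (0, +\infty), \qquad \phi(s, 0) = 1.
\end{equation}
In the rest of this section, subscripts $s$ and $r$ denote derivatives, $\iint$ is the integral over this half-cylinder for $\d r \, \d s$, and $\|\cdot\|$ is the norm of $L^2(0, +\infty)$ in the variable $r$. Integrating by parts gives
\begin{equation}
\label{eq:uncertainty}
\|w\|^2 = -2 \re \int_0^{\infty} r \overline{w} w_r \, \d r \leq \|r^{1/2} w\|^2 + \|r^{1/2} w_r\|^2.
\end{equation}

\begin{proposition}
\label{prop:heat}
Problem \eqref{eq:heat} has a smooth solution that decays exponentially in $r$ together with its derivatives. Let
\begin{gather*}
\Phi \triangleq - \int_0^\Lambda \phi_r(s, 0) \, \d s, \qquad M_j \triangleq \sup_s \|\partial_r^j \phi\|, \\
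D_j \triangleq \iint |\partial_r^{j+1} \phi|^2 + \kappa r |\partial_r^j \phi|^2.
\end{gather*}
Then, with absolute constants,
\begin{gather}
\label{eq:Phi}
c G \leq \re (z \Phi) \leq |\Phi| \leq 6 G, \\
\label{eq:heat-reg}
M_0^2 + D_0 \leq C G, \qquad M_1^2 + D_1 + D_2 \leq C G^{1/2}.
\end{gather}
\end{proposition}

\begin{proof}
There are four steps.

\textbf{Step 1: Existence and energy identities.} The real part of the form $\frac12\|w_r\|^2 + \overline{z}\kappa \|r^{1/2} w\|^2$ is coercive. Hence the period map of the equation with zero Dirichlet condition is a strict contraction of $L^2(0, +\infty)$. After subtracting $e^{-r}$, we obtain a periodic solution to \eqref{eq:heat}, which is smooth by parabolic regularity. It satisfies
\[
(\partial_s - \tfrac12 \partial_{rr} + \sqrt{2} \kappa r) |\phi|^2 = - |\phi_r|^2 \leq 0.
\]
The maximum principle yields
\begin{equation}
\label{eq:max}
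|\phi| \leq 1, \qquad \mbox{hence} \quad - \re \phi_r(s, 0) \geq 0.
\end{equation}
Since $\min \kappa > 0$, it also yields exponential decay, which passes to the derivatives by local parabolic estimates. This decay is used only to justify integrations by parts.

Multiplying \eqref{eq:heat} by $2\overline{\phi}$ gives
\begin{equation}
\label{eq:energy0}
\frac{\d}{\d s} \|\phi\|^2 + \|\phi_r\|^2 + \sqrt{2} \kappa \|r^{1/2}\phi\|^2 = - \re \phi_r(s, 0).
\end{equation}
We integrate this over a period. We then repeat the computation with the multiplier $2\phi$, without conjugation. The results are
\begin{equation}
\label{eq:two-id}
\re \Phi = \iint |\phi_r|^2 + \sqrt{2} \kappa r |\phi|^2, \qquad \Phi = \iint \phi_r^2 + 2 \overline{z} \kappa r \phi^2.
\end{equation}
Let $\psi \triangleq \re \phi - \im \phi$, so that $\psi^2 = |\phi|^2 + \re(\i \phi^2)$. Since $z = \sqrt{2} + \i z$, the two identities combine into
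\begin{equation}
\label{eq:positivity}
\re(z\Phi) = \sqrt{2} \re \Phi + \re (\i z \Phi) \geq \iint (\sqrt{2} - 1) |\phi_r|^2 + 2 \kappa r \psi^2.
\end{equation}

\textbf{Step 2: Upper bound.} Let $I$ be an arc and $\delta \triangleq |I|^{1/2}$. Testing \eqref{eq:heat} against $2e^{-r/\delta}$ gives
\[
2 \frac{\d}{\d s} \int_0^\infty \phi e^{-r/\delta} \, \d r = - \phi_r(s, 0) - \delta^{-1} + \int_0^\infty (\delta^{-2} - 2 \overline{z} \kappa r) \phi e^{-r/\delta} \, \d r.
\]
We integrate over $I$ and use \eqref{eq:max}:
\[
\Big| \int_I \phi_r(s, 0) \, \d s \Big| \leq 4 \delta + 2 |I|/\delta + 2 \delta^2 \kappa(I) = 6 |I|^{1/2} + 2 |I| \kappa(I).
\]
Summing over a partition proves $|\Phi| \leq 6G$.

\textbf{Step 3: Lower bound.} Let $I$ be an arc with $|I| = \delta^2$ and $\kappa(I) = 1/\delta$ for some $\delta > 0$. We claim that
\begin{equation}
\label{eq:local}
X \triangleq \int_I \|\phi_r\|^2 + \kappa \|r^{1/2} \psi\|^2 \, \d s \geq c \delta.
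\end{equation}
Fix a nonnegative $\chi_0 \in \mathcal{C}_c^\infty(1, 2)$ with integral one, and let
\[
m(s) \triangleq \delta^{-1} \int_0^\infty \psi(s, r) \chi_0(r/\delta) \, \d r.
\]
From $\psi(s, 0) = 1$, \eqref{eq:heat} and \eqref{eq:max}, we get $|m| \leq \sqrt{2}$ and
\begin{gather*}
|m - 1| \leq C \delta^{1/2} \|\phi_r\|, \qquad |m| \leq C \delta^{-1} \|r^{1/2}\psi\|, \\
|m'| \leq C \{ \delta^{-3/2} \|\phi_r\| + \delta \kappa \}.
\end{gather*}
In particular, $|(m^2)'| \leq C \{\delta^{-3/2}\|\phi_r\| + \kappa \|r^{1/2}\psi\|\}$. By the Cauchy--Schwarz inequality,
\[
\int_I \delta^{-3/2} \|\phi_r\| + \kappa \|r^{1/2} \psi\| \, \d s \leq 2 (X/\delta)^{1/2}.
\]
Three quantities are therefore bounded by $C(X/\delta)^{1/2}$: the mean of $|m^2 - 1|$ over $I$ for the measure $\d s$, the mean of $m^2$ over $I$ for the measure $\kappa \, \d s$, and the oscillation of $m^2$ on $I$. Their sum is at least one, which proves \eqref{eq:local}.

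Now lay consecutive arcs $I_1, \dots, I_n$ with $|I_j| \kappa(I_j)^2 = 1$ until the circle is covered. Their lengths lie between $(2\pi)^{-2}$ and $\Lambda$, so the process stops and almost every point is covered at most twice. Shortening the last arc produces a partition, whence $G \leq 2 \sum_j |I_j|^{1/2}$. Together with \eqref{eq:positivity} and \eqref{eq:local}, this completes the proof of \eqref{eq:Phi}.

\textbf{Step 4: Higher-order estimates.} By \eqref{eq:two-id}, $D_0 \leq 6G$. By \eqref{eq:max}, $\|\phi\|^2 \leq G^{1/2} + G^{-1/2} \|r^{1/2} \phi\|^2$. Thus
\begin{equation}
\label{eq:weighted}
\int_0^\Lambda \kappa \|\phi\|^2 \, \d s \leq C G^{1/2}.
\end{equation}
From \eqref{eq:max}, \eqref{eq:energy0} and \eqref{eq:weighted}, we get $M_0^2 \leq \min_s \|\phi\|^2 + \re \Phi \leq CG$.

Equation \eqref{eq:heat} forces $\phi_{rr}(s, 0) = 0$. We may therefore differentiate it once and twice in $r$ and obtain energy inequalities without boundary terms:
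\begin{align*}
&\frac{\d}{\d s} \|\phi_r\|^2 + \|\phi_{rr}\|^2 + \kappa \|r^{1/2} \phi_r\|^2 \leq 2 \kappa \|\phi\| \|\phi_r\|, \\
&\frac{\d}{\d s} \|\phi_{rr}\|^2 + \|\phi_{rrr}\|^2 + \kappa \|r^{1/2} \phi_{rr}\|^2 \leq 4 \kappa \|\phi_r\| \|\phi_{rr}\|.
\end{align*}
The first one and \eqref{eq:weighted} give $D_1 \leq C G^{1/4} M_1$ and $M_1^2 \leq D_0/\Lambda + C G^{1/4} M_1$. Since $D_0/\Lambda \leq C$ by \eqref{eq:G}, it follows that $M_1^2 + D_1 \leq CG^{1/2}$. The second one gives $D_2 \leq 8\pi M_1 M_2$ and $M_2^2 \leq D_1/\Lambda + 8\pi M_1 M_2$. Hence $D_2 \leq C G^{1/2}$.
\end{proof}

The gap between $G^{1/2}$ and $G$ in \eqref{eq:heat-reg} is what makes the parabolic approximation accurate for all convex curves at once.

\begin{proof}[Proof of Proposition \ref{prop:rad}]
We proceed in five steps.

\textbf{Step 1: Rescaling.} We dilate the plane by the factor $k$ and keep the same names for the dilated objects. The perimeter becomes $\Lambda = kL \in 2\pi\Z$, and the number $G$ defined by \eqref{eq:G} for the new curvature measure equals $k\gamma(k)$. With $\eps \triangleq \eta/k$, so that $\eps\Lambda = \eta L$, the problem reads
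\[
\Delta U + (1 + \i \eps) U = 0, \qquad U_{|\Gamma_0} = \theta = c_+ e^{\i s} + c_- e^{-\i s}.
\]
We normalize $|c_+|^2 + |c_-|^2 = 1$ and let
\[
\E \triangleq \int_{\Omega_\infty} |\nabla U|^2 - (1 + \i\eps) |U|^2 \, \d x.
\]
We shall prove that, if $\eps\Lambda$ and $1/\Lambda$ are smaller than an absolute constant, then
\begin{equation}
\label{eq:goal}
c G \leq - \im \E \leq |\E| \leq C G.
\end{equation}
This gives $\eps \|U\|_{\Omega_\infty}^2 \asymp G$ and $\|\nabla U\|_{\Omega_\infty} \leq C \|U\|_{\Omega_\infty}$, which is the proposition after scaling back. All constants in \eqref{eq:goal} and below are absolute unless indicated.

\textbf{Step 2: Reduction to smooth obstacles.} Fix $\Lambda$ and $\eps$. Choose smooth convex bodies $K_n$ with positive curvature and perimeter $\Lambda$ that converge to $K$ in Hausdorff distance. We measure all arclengths from the same ray through the origin. It suffices to check that $\E$ and $G$ pass to the limit.

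The gauges $p_n$ of $K_n$ converge to the gauge $p$ of $K$. By convexity, their gradients converge boundedly a.e. Hence the maps $x \mapsto p(x) x/p_n(x)$, which send $\Omega_\infty$ onto $\R^2 \setminus K_n$, are uniformly bi-Lipschitz, and their Jacobian matrices tend to the identity a.e. We pull the problems back to $\Omega_\infty$ by these maps. The resulting forms are uniformly coercive because $\eps > 0$, and their coefficients converge boundedly a.e. The boundary data are uniformly Lipschitz and converge uniformly, hence in $H^{1/2}(\Gamma_0)$. So the solutions converge in $H^1(\Omega_\infty)$, and $\E_n \to \E$.

The tangent angles converge a.e.\ as functions of arclength, so $\kappa_n \to \kappa$ weakly on $\R/\Lambda\Z$. Let $\beta > 0$ be small, and let $I^\beta$ denote the arc $I$ shortened by $\beta$ at both ends. For $n$ large and all $I$,
\[
\kappa(I^\beta) \leq \kappa_n(I) + \beta, \qquad \kappa_n(I^\beta) \leq \kappa(I) + \beta.
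\]
Take a partition, and split each arc $I$ longer than $\beta^{1/4}$ into $I^\beta$ and two end pieces. This increases $\sum |I|^{1/2}$ by at most $2\Lambda\beta^{1/4}$. The new sum of lengths times curvatures, computed with either measure, exceeds the old sum computed with the other by at most $2\pi\beta^{1/4} + \Lambda\beta$. Thus $G_n \to G$.

From now on, $\kappa$ is a smooth positive function.

\textbf{Step 3: Complex scaling.} We use the coordinates $(s, r)$ on $\Omega_\infty$, where $r$ is the distance to $K$ and $s$ locates the nearest point. Let $J_\zeta \triangleq 1 + \zeta r \kappa(s)$ and $J \triangleq J_1$. The Euclidean metric is $\d r^2 + J^2 \d s^2$. For $\re \zeta > 0$, we define a symmetric bilinear form on $H^1(\Omega_\infty)$ by
\begin{equation}
Q_\zeta(u, w) \triangleq \iint \zeta^{-1} J_\zeta u_r w_r + \zeta J_\zeta^{-1} u_s w_s - (1 + \i\eps) \zeta J_\zeta u w.
\end{equation}
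It is bounded and holomorphic in $\zeta$. For $\zeta = e^{\i\vartheta}$ with $0 \leq \vartheta \leq \pi/4$, we have $J/\sqrt{2} \leq |J_\zeta| \leq J$ and
\begin{multline}
\label{eq:im-form}
- \im [\zeta^{-1} Q_\zeta(w, \overline{w})] = \iint (\sin 2\vartheta + r\kappa \sin\vartheta) |w_r|^2 \\
+ r \kappa \sin\vartheta \, \{ |J_\zeta|^{-2} |w_s|^2 + |w|^2 \} + \eps (1 + r\kappa\cos\vartheta) |w|^2.
\end{multline}
In addition, $\re Q_\zeta(w, \overline{w}) \geq c \|\nabla w\|_{\Omega_\infty}^2 - C \|w\|_{\Omega_\infty}^2$. Hence $|Q_\zeta(w, \overline{w})| \geq c_\eps \|w\|^2_{H^1(\Omega_\infty)}$ for $\zeta$ on this arc, and by continuity in a connected neighborhood of it.

For such $\zeta$, the Lax--Milgram theorem provides a unique $u^\zeta \in H^1(\Omega_\infty)$ with trace $\theta$ such that $Q_\zeta(u^\zeta, \cdot)$ vanishes on $H^1_0(\Omega_\infty)$. If $w$ has trace $\overline{\theta}$, the number $Q_\zeta(u^\zeta, w)$ does not depend on the choice of $w$ and is holomorphic in $\zeta$. For real $\zeta$ close to one, the change of variable $r \mapsto \zeta r$ shows that $u^\zeta(s, r) = U(s, \zeta r)$ and that this number is $\E$. It is therefore constant. Writing $Q \triangleq Q_z$ and $u \triangleq u^z$, we have
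\begin{equation}
\label{eq:E-scaled}
\E = Q(w, u) \quad \mbox{for every}~ w \in H^1(\Omega_\infty) ~\mbox{with trace}~ \overline{\theta}.
\end{equation}
By \eqref{eq:im-form}, $|Q(w, \overline{w})| \geq \|w\|_\sharp^2/\sqrt{2}$, where
\begin{equation}
\|w\|_\sharp^2 \triangleq \iint J |w_r|^2 + r\kappa \{ J^{-2} |w_s|^2 + |w|^2 \} + \eps J |w|^2.
\end{equation}

\textbf{Step 4: An approximate solution.} Let $\phi$ be given by Proposition \ref{prop:heat} and $v \triangleq e^{\i s} \phi$. Since $-\overline{z} = \i z$, equation \eqref{eq:heat} yields
\begin{equation}
\label{eq:vs}
v_s = \i J_z v + \tfrac12 e^{\i s} \phi_{rr}, \qquad J_z^{-1} v_s = \i v + \tfrac12 e^{\i s}\phi_{rr} - \frac{z r \kappa}{2 J_z} e^{\i s} \phi_{rr}.
\end{equation}
By \eqref{eq:heat-reg}, $\iint J |\phi|^2 \leq C \Lambda G$. Assuming $\eps\Lambda \leq 1$, we deduce that $\|v\|_\sharp \leq C G^{1/2}$.

Let $w$ be smooth up to the boundary with bounded support. Write $w_0 \triangleq w(\cdot, 0)$ and $W \triangleq e^{\i s} w$. We insert \eqref{eq:vs} into $Q(v, w)$, use $z^{-2} J_z = -\i + \overline{z} r \kappa$, and integrate the term $\i v w_s$ by parts. The terms $J_z v w$ cancel, and we are left with
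\begin{multline*}
\overline{z} Q(v, w) = \iint - \i e^{\i s} (\phi_r w)_r + \tfrac12 \phi_{rr} W_s \\
+ \iint e^{\i s} \Big\{ \overline{z} r\kappa \phi_r w_r - \frac{z r\kappa}{2 J_z} \phi_{rr} w_s - \i \eps J_z \phi w \Big\}.
\end{multline*}
Next we integrate $\phi_{rr} W_s$ by parts in $r$ and in $s$, substitute $\phi_{rs} = \frac12 \phi_{rrr} - \overline{z}\kappa (r\phi)_r$, and integrate once more in $r$:
\begin{multline*}
\iint \phi_{rr} W_s = \int_0^\Lambda e^{\i s} \{ \overline{z} \kappa w_0 - \phi_r(s, 0) (\i w_0 + w_0') \} \, \d s \\
+ \iint e^{\i s} \big\{ \tfrac12 \phi_{rrr} w_r + \overline{z} \kappa (r \phi_{rr} + 2 \phi_r) w \big\}.
\end{multline*}
No derivative has fallen on $\kappa$. Altogether,
\begin{equation}
\label{eq:approx}
\overline{z} Q(v, w) = \frac12 \int_0^\Lambda e^{\i s} \{ \phi_r(s, 0) (\i w_0 - w_0') + \overline{z} \kappa w_0 \} \, \d s + \mathcal{R}(w),
\end{equation}
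where
\begin{multline*}
\mathcal{R}(w) \triangleq \iint e^{\i s} \Big\{ \big( \tfrac14 \phi_{rrr} + \overline{z} r \kappa \phi_r \big) w_r - \frac{z r \kappa}{2 J_z} \phi_{rr} w_s \\
+ \big( \tfrac12 \overline{z} r \kappa \phi_{rr} + \overline{z} \kappa \phi_r - \i \eps J_z \phi \big) w \Big\}.
\end{multline*}
We apply the Cauchy--Schwarz inequality to each term. For the term $\kappa \phi_r w$, we use $\iint \kappa |\phi_r|^2 \leq 2\pi M_1^2$ and the bound $\iint \kappa |w|^2 \leq \|w\|_\sharp^2$, which follows from \eqref{eq:uncertainty}. In view of \eqref{eq:heat-reg}, we obtain
\begin{equation}
\label{eq:remainder}
\begin{aligned}
|\mathcal{R}(w)| &\leq C (D_1 + D_2 + M_1^2 + \eps\Lambda G)^{1/2} \|w\|_\sharp \\
&\leq C \{ G^{-1/4} + (\eps\Lambda)^{1/2} \} G^{1/2} \|w\|_\sharp.
\end{aligned}
\end{equation}
By density, \eqref{eq:approx} and \eqref{eq:remainder} hold for all $w \in H^1(\Omega_\infty)$ with smooth trace.

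\textbf{Step 5: Conclusion.} Rename $v$ and $\Phi$ as $v^+$ and $\Phi^+$. Reversing the orientation of the curve leaves $Q$ and $G$ unchanged. It produces a function $v^-$ with trace $e^{-\i s}$ and a number $\Phi^-$, with the mirror-image properties.

The function $e \triangleq u - c_+ v^+ - c_- v^-$ belongs to $H^1_0(\Omega_\infty)$. Hence, by \eqref{eq:approx} and \eqref{eq:remainder},
\[
\|e\|_\sharp^2 \leq \sqrt{2}\, |Q(e, \overline{e})| = \sqrt{2}\, |Q(c_+ v^+ + c_- v^-, \overline{e})| \leq C G^{1/2} \|e\|_\sharp.
\]
It follows that $\|u\|_\sharp \leq C G^{1/2}$. We now take $w = u$ in \eqref{eq:approx} and in its mirror image. Since $\i\theta - \theta' = 2 \i c_- e^{-\i s}$, $-\i z = \overline{z}$ and $\int \kappa \, \d s = 2\pi$, we get
\[
|Q(v^\pm, u) - \overline{z} c_\mp \Phi^\pm| \leq C \{ G^{-1/4} + (\eps\Lambda)^{1/2} \} G.
\]
Finally, \eqref{eq:E-scaled} with $w = \overline{c_-} v^+ + \overline{c_+} v^-$ gives
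\[
\big| \E - \overline{z} ( |c_-|^2 \Phi^+ + |c_+|^2 \Phi^- ) \big| \leq C \{ G^{-1/4} + (\eps\Lambda)^{1/2} \} G.
\]
Because $-\im(\overline{z} \Phi^\pm) = \re (z \Phi^\pm)$ and $G \geq \Lambda^{1/2}$, \eqref{eq:goal} follows from \eqref{eq:Phi}.
\end{proof}

\section{Helmholtz estimates in the bounded domain}
\label{sec:helm}

In this section $k \in \F$ is large and $\gamma$ stands for $\gamma(k)$, which is small by \eqref{eq:gamma-range}. We use the norm given by
\[
\|u\|_k^2 \triangleq \|\nabla u\|^2_\Omega + k^2 \|u\|^2_\Omega + k^2 \|u\|^2_{\Gamma_1}
\]
and the frequency window
\[
\W_k \triangleq \{ \omega \in \mathbb{C} : |\re \omega - k| \leq \pi/L, \ |\im \omega| \leq \delta_0 \}.
\]
Given $f \in L^2(\Omega)$, $\theta \in H^1(\Gamma_0)$ and $q \in L^2(\Gamma_1)$, we consider
\begin{subequations}
\label{eq:helm}
\begin{align}
&-\Delta u - \omega^2 u = f &&\mbox{in}~ \Omega, \\
&u = \theta &&\mbox{on}~ \Gamma_0, \\
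&\partial_\nu u + (1 + \i\alpha\omega) u = q &&\mbox{on}~ \Gamma_1.
\end{align}
\end{subequations}
The first estimate is of a standard non-trapping type. We include the proof because $\Gamma_0$ is rough and $\Gamma_1$ has arbitrary shape.

\begin{proposition}
\label{prop:helm}
There is $\delta_0 \in (0, \pi/L)$ such that, for large $k$ and $\omega \in \W_k$, problem \eqref{eq:helm} has a unique solution $u \in H^1(\Omega)$, and
\begin{equation}
\label{eq:nontrap}
\|u\|_k + \|\partial_\nu u\|_{\Gamma_0} \leq C \{ \|f\|_\Omega + \|q\|_{\Gamma_1} + \|\theta'\|_{\Gamma_0} + k \|\theta\|_{\Gamma_0} \}.
\end{equation}
The solution operator is holomorphic in $\omega$ for these norms. If $\omega$ is real, then
\begin{equation}
\label{eq:tangential}
\|\nabla u\|_{\Gamma_1} \leq C \big\{ k \|u\|_{\Gamma_1} + \|q\|_{\Gamma_1} + k^{-1/2} (\|f\|_\Omega + \|u\|_k) \big\}.
\end{equation}
\end{proposition}

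\begin{proof}
We begin with a solution $u \in H^1(\Omega)$ for real $\omega \in \W_k$.

\textbf{Step 1: Tangential derivative on $\Gamma_1$.} Near each component of $\Gamma_1$, a Riemann map provides conformal coordinates $(y_1, y_2) \in (\R/2\pi\Z) \times [0, y_0)$ that are smooth up to the boundary $\{y_2 = 0\}$. Let $w$ be the product of $u$ and a cutoff in $y_2$ that equals one near zero. On the flat half-cylinder, $-\Delta w - \omega^2 \mu w$ has $L^2$ norm at most $C\{\|f\|_\Omega + \|u\|_k\}$, where $\mu$ is the smooth conformal factor.

Let $\chi_1 \in \mathcal{C}_c^\infty(-2, 2)$ equal one on $[-1, 1]$, and let $m \geq 1$. Let $\Psi$ multiply the $j$-th Fourier coefficient in $y_1$ by $1 - \chi_1(j/(mk))$. The commutator $[\Psi, \mu]$ has norm at most $C/(mk)$ on $L^2$. So $W \triangleq \Psi w$ and $g \triangleq -\Delta W$ satisfy
\[
\|g\|_{L^2} \leq C \{ k^2 \|W\|_{L^2} + \|f\|_\Omega + \|u\|_k \},
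\]
with $C$ independent of $m$. Put $b \triangleq \|\partial_2 W(\cdot, 0)\|_{L^2} \leq C \|\partial_\nu u\|_{\Gamma_1}$. Solving the Neumann problem for $-\partial_2^2 + j^2$ on the half-line, for each $|j| \geq mk$, we find
\begin{gather*}
\|W\|_{L^2} \leq (mk)^{-3/2} b + (mk)^{-2} \|g\|_{L^2}, \\
\|\partial_1 W(\cdot, 0)\|_{L^2} \leq b + (mk)^{-1/2} \|g\|_{L^2}.
\end{gather*}
For $m$ large and fixed, the first inequality gives $\|g\|_{L^2} \leq C \{ k^{1/2} b + \|f\|_\Omega + \|u\|_k\}$, which we insert into the second. The tangential derivative of $(w - W)(\cdot, 0)$ has norm at most $Ck\|u\|_{\Gamma_1}$. Together with the boundary condition, this proves \eqref{eq:tangential}.

\textbf{Step 2: Multiplier estimate.} Let $Y$ be the left-hand side of \eqref{eq:nontrap} and $Z$ the sum between braces. Green's formula reads
\begin{multline}
\label{eq:green}
\|\nabla u\|_\Omega^2 - \omega^2 \|u\|_\Omega^2 + (1 + \i\alpha\omega) \|u\|^2_{\Gamma_1} \\
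= \int_\Omega f \overline{u} \, \d x + \int_{\Gamma_0} \partial_\nu u \, \overline{\theta} \, \d s + \int_{\Gamma_1} q \overline{u} \, \d s.
\end{multline}
The right-hand side has modulus at most $CYZ/k$. Hence $k^2\|u\|_{\Gamma_1}^2 \leq CYZ$ and $\|\nabla u\|^2_\Omega \leq \omega^2 \|u\|_\Omega^2 + CYZ$. We then apply \eqref{eq:rellich} with $h(x) = x$. Since $x \cdot \nu \leq -c$ on $\Gamma_0$, Young's inequality gives
\[
k^2 \|u\|^2_\Omega + \|\partial_\nu u\|^2_{\Gamma_0} \leq C \{ YZ + Z^2 + \|\nabla u\|^2_{\Gamma_1} \}.
\]
By \eqref{eq:tangential}, $Y^2 \leq C \{ YZ + Z^2 + Y^2/k \}$, which proves \eqref{eq:nontrap} for large $k$. Existence follows from the Fredholm alternative.

\textbf{Step 3: Complex frequencies.} Passing from $\xi = \re \omega$ to $\omega$ amounts to adding $(\omega^2 - \xi^2) u$ to $f$ and $-\i\alpha(\omega - \xi) u$ to $q$. Both terms have norm at most $C \delta_0 \|u\|_k$. For small $\delta_0$, a Neumann series gives the remaining assertions.
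\end{proof}

We denote by $P_\omega \theta$ the solution to \eqref{eq:helm} with $f = 0$ and $q = 0$, and we let $N_\omega \theta \triangleq (\partial_\nu P_\omega \theta)_{|\Gamma_0}$. On $H^2(\Gamma_0) = H^2(\R/L\Z)$ we use the norm
\[
\|\theta\|_* \triangleq k \|\theta\|_{\Gamma_0} + \|\theta'' + k^2 \theta\|_{\Gamma_0}.
\]
An integration by parts gives the first of the inequalities
\begin{equation}
\label{eq:string}
\Big| \int_{\Gamma_0} k^2 |\theta|^2 - |\theta'|^2 \, \d s \Big| \leq \frac{\|\theta\|_*^2}{k}, \qquad \sup_{\Gamma_0} \big\{ |\theta'|^2 + k^2 |\theta|^2 \big\} \leq C \|\theta\|_*^2.
\end{equation}
The second follows from the first, because the function between braces has derivative $2\re[(\theta'' + k^2\theta) \overline{\theta'}]$.

\begin{proposition}
\label{prop:coupling}
For large $k$, $\omega \in \W_k$, $\theta_0 \in E_k$ and $\theta \in H^2(\Gamma_0)$,
\begin{align}
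\label{eq:P}
\|P_\omega \theta_0\|_k &\leq C \gamma^{1/2} \|\theta_0\|_*, & \|P_\omega \theta\|_k &\leq C \gamma^{1/3} \|\theta\|_*, \\
\label{eq:N}
\|N_\omega \theta_0\|_{\Gamma_0} &\leq C \gamma^{1/4} \|\theta_0\|_*, & \|N_\omega \theta\|_{\Gamma_0} &\leq C \gamma^{1/6} \|\theta\|_*.
\end{align}
Moreover, there is $\eta_1 > 0$ independent of $k$ such that
\begin{equation}
\label{eq:observed}
k \|P_\omega \theta_0\|_{\Gamma_1} \geq c \gamma^{1/2} \|\theta_0\|_* \quad \mbox{for real $\omega$ with}~ |\omega - k| \leq \eta_1.
\end{equation}
\end{proposition}

\begin{proof}
We treat the three statements in turn.

\textbf{Step 1: Interior energy.} Let $j \in \F$ with $|j - k| \leq k/2$, and suppose first that $\theta \in E_j$. Let $U$ be given by Proposition \ref{prop:rad} at frequency $j$ with $\eta = \eta_0$. Then $P_\omega \theta - \chi U$ solves \eqref{eq:helm} with zero boundary data and
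\[
f = (\omega^2 - j^2 - \i \eta_0 j) \chi U + [\Delta, \chi] U.
\]
Since $\gamma(j) \asymp \gamma$, Propositions \ref{prop:rad} and \ref{prop:helm} give
\[
\|P_\omega \theta\|_k \leq C (1 + |j - k|) k \gamma^{1/2} \|\theta\|_{\Gamma_0} \leq C \gamma^{1/2} \|\theta\|_*.
\]
For $j = k$, this is the first bound in \eqref{eq:P}.

A general $\theta$ is the orthogonal sum of its components in the spaces $E_j$. There are at most $C\gamma^{-1/3}$ components with $|j - k| \leq \gamma^{-1/3}$, and the previous bound applies to them by \eqref{eq:gamma-range}. By the Cauchy--Schwarz inequality, they contribute at most $C \gamma^{1/2 - 1/6} \|\theta\|_*$. The other frequencies satisfy $j + k \leq \gamma^{1/3} |j^2 - k^2|$. By \eqref{eq:nontrap}, the sum of their components contributes at most $C\gamma^{1/3}\|\theta\|_*$.

\textbf{Step 2: Normal derivative.} We need a Lipschitz substitute for the normal field. For $0 < \beta < 1/2$, let
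\[
h \triangleq \chi \nabla \dist(\cdot, (1 - \beta) K).
\]
Let $x \in \Gamma_0$ be a point where $\nu$ exists, and let $y$ be its projection onto $(1 - \beta) K$. Then $h(x) = (x - y)/|x - y|$, and by convexity
\[
|x - y| \leq \beta |x|, \qquad -(x - y) \cdot \nu \geq - \beta\, x \cdot \nu \geq c \beta.
\]
Hence $h \cdot \nu \leq -c$ on $\Gamma_0$. Also, $\Omega$ lies at distance at least $c\beta$ from $(1-\beta)K$, so $|\nabla h| \leq C/\beta$ in $\Omega$.

Furthermore, $h(x)$ is an outer normal to $K$ at the point $y/(1 - \beta) \in \Gamma_0$, which lies within $C\beta$ of $x$. Chords and shorter arcs of $\Gamma_0$ have comparable lengths. So, if $x$ has parameter $s$, then $|h(x) + \nu(x)| \leq \kappa([s - C\beta, s + C\beta])$. By Fubini's theorem,
\begin{equation}
\label{eq:almost-normal}
\int_{\Gamma_0} |h + \nu| \, \d s \leq C \beta.
\end{equation}

We apply \eqref{eq:rellich} to $u = P_\omega\theta$ at the real frequency $k$, with $f = (\omega^2 - k^2) u$. The interior terms are bounded by $C\beta^{-1} \|u\|_k^2$. By \eqref{eq:string} and \eqref{eq:almost-normal},
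\[
\Big| \int_{\Gamma_0} (h \cdot \nu) \{k^2 |\theta|^2 - |\theta'|^2\} \, \d s \Big| + \|(h \cdot \tau) \theta'\|_{\Gamma_0}^2 \leq C (\beta + k^{-1}) \|\theta\|_*^2.
\]
Young's inequality then yields
\[
\|N_\omega \theta\|^2_{\Gamma_0} \leq C \beta^{-1} \|P_\omega \theta\|_k^2 + C (\beta + k^{-1}) \|\theta\|^2_*.
\]
We obtain \eqref{eq:N} from \eqref{eq:P} by choosing $\beta = \gamma^{1/2}$ and $\beta = \gamma^{1/3}$ respectively. Both values exceed $1/k$ by \eqref{eq:gamma-range}.

\textbf{Step 3: The radiated wave reaches $\Gamma_1$.} Let $0 < a < \dist(K, \supp \nabla\chi)$. Let $\varphi : \R \to \R$ be smooth, with $\varphi = 0$ on $(-\infty, a]$ and $\varphi'' > 0$ on $(a, +\infty)$. The function
\[
F(x) \triangleq \int_{\mathbb{S}^1} \varphi\Big( x \cdot e - \max_{y \in K} y \cdot e \Big) \, \d e
\]
is smooth and convex. It vanishes near $K$, and its Hessian is positive definite on $\supp \nabla\chi$.

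Let $\omega \in \W_k$ be real, $\|\theta_0\|_{\Gamma_0} = 1$ and $u \triangleq P_\omega\theta_0$. By \eqref{eq:P}, $\|u\|_k \leq C k \gamma^{1/2}$. Multiplying the equation by $\overline{u} \Delta F$ shows that
\[
\Big| \int_\Omega \{\omega^2 |u|^2 - |\nabla u|^2\} \Delta F \, \d x \Big| \leq C k^{-1} \|u\|_k^2.
\]
Hence \eqref{eq:rellich} with $h = \nabla F$, combined with \eqref{eq:tangential}, controls $\nabla u$ on $\supp \nabla \chi$ and gives
\begin{equation}
\label{eq:ring}
\|[\Delta, \chi] u\|_\Omega \leq C \{ k \|u\|_{\Gamma_1} + k^{-1/2} \|u\|_k \}.
\end{equation}

Now let $0 < \eta \leq \min\{\eta_0, \pi/L\}$ and $|\omega - k| \leq \eta$. Let $U$ be given by Proposition \ref{prop:rad} for $\theta_0$ and this $\eta$. The function $w \triangleq U - \chi u$ lies in $H^1_0(\Omega_\infty)$ and solves
\[
-\Delta w - (k^2 + \i\eta k) w = (k^2 + \i\eta k - \omega^2) \chi u + [\Delta, \chi] u.
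\]
We multiply by $\overline{w}$ and take imaginary parts:
\[
\eta k \|w\|_{\Omega_\infty} \leq 4 \eta k \|u\|_\Omega + \|[\Delta, \chi] u\|_\Omega.
\]
With Proposition \ref{prop:rad} and \eqref{eq:ring}, this leads to
\[
c \eta^{-1/2} \gamma^{1/2} \leq \|U\|_{\Omega_\infty} \leq C \gamma^{1/2} + C \eta^{-1} \{ \|u\|_{\Gamma_1} + k^{-1/2} \gamma^{1/2} \},
\]
where the constants do not depend on $\eta$. We fix $\eta = \eta_1$ small enough to absorb the first term on the right, and then take $k$ large enough to absorb the last one. This proves \eqref{eq:observed}.
\end{proof}

\section{Resolvent estimate and exact decay rate}
\label{sec:res}

We first explain how the decay rates follow from Theorem \ref{th:res}.

\begin{proof}[Proof of Theorem \ref{th:rate}]
Let $\omega_t \triangleq t^2 \Sigma(t)^2 \geq L t^2$. At $\omega = \omega_t$, every partition makes one of the two sums in \eqref{eq:gamma} at least $1/t$. Testing \eqref{eq:gamma} with almost optimal partitions for \eqref{eq:Sigma} gives a reverse bound, so that
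\begin{equation}
\label{eq:inverse}
1/t \leq \gamma(\omega_t) \leq 2/t.
\end{equation}

For the upper bound we use \cite[Theorem 3.2]{rss}, which reads as follows for a bounded semigroup on a Hilbert space satisfying \eqref{eq:no-spectrum}. Suppose that $\|(\A + \i\omega\Id)^{-1}\|_{\L(\H)} \leq M(|\omega|)$, where $M$ is continuous and nondecreasing. Suppose also that $M(\lambda\omega) \geq c\lambda^a M(\omega)$ for some $a > 0$, all $\lambda \geq 1$ and all large $\omega$. Then $\|\S_t \A^{-1}\|_{\L(\H)} \leq C/M^{-1}(t)$ for large $t$, where $M^{-1}(t) \triangleq \sup\{\omega : M(\omega) \leq t\}$.

By \eqref{eq:res}, \eqref{eq:increase} and \eqref{eq:no-spectrum}, this applies with $a = 1/3$ to $M(\omega) \triangleq n/\gamma(\max\{\omega, 1\})$, where $n$ is a large integer. By \eqref{eq:increase} and \eqref{eq:inverse}, $\gamma(\omega_t/n^3) \geq n/t$. Hence $M^{-1}(t) \geq \omega_t/n^3$ for large $t$, and $\varrho(t) \leq C/\omega_t$.

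For the lower bound, let $k$ be the smallest element of $\F$ such that $k \geq \omega_t$ and \eqref{eq:eig} holds. Then $k \leq C\omega_t$ and $t\gamma(k) \leq 2$. Testing on an eigenvector, we get
\[
\varrho(t) \geq \frac{e^{-t \re \lambda_k}}{|1 + \lambda_k|} \geq \frac{c}{\omega_t}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:rates}]
We always have $\Sigma(t) \geq L^{1/2}$, and partitions into equal arcs give $\Sigma(t) \leq Ct^{1/2}$. This proves \ref{it:all}. For a polygon, the partition into sides shows that $\Sigma$ is bounded, which is \ref{it:polygon}.

For any partition, two applications of H\"older's inequality give
\[
\int_{\Gamma_0} \kappa_{\mathrm{ac}}^{1/3} \, \d s \leq \sum |I|^{2/3} \kappa(I)^{1/3} \leq \Big( \sum |I|\kappa(I) \Big)^{1/3} \Big( \sum |I|^{1/2} \Big)^{2/3}.
\]
So $\Sigma(t) \geq c t^{1/2}$ if the affine perimeter is positive. Otherwise $\kappa$ is singular. Then, for each $\beta > 0$, there is a finite union of arcs with total length at most $\beta$ whose complement has curvature at most $\beta$. We cut this union into as few arcs as possible of length at most $1/(4\pi t)$, and we cut the complement likewise with length $1/(2\beta t)$. The resulting partition is admissible in \eqref{eq:Sigma} and gives $\limsup t^{-1/2}\Sigma(t) \leq C\beta^{1/2}$ for $\beta \leq 1$. This proves \ref{it:affine}.

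If $\Gamma_0$ is of class $\mathcal{C}^{1,p}$, then $\kappa(I) \leq C|I|^p$. In an admissible partition, the arcs longer than $1/(\pi t)$ have total curvature at most $\pi$. The others have total curvature at least $\pi$ and satisfy $|I|^{1/2} \geq c t^{p - 1/2} \kappa(I)$. Hence $\Sigma(t) \geq c t^{p - 1/2}$.

For sharpness, consider the symmetric Cantor set in $[0, 1]$ with ratio $b \triangleq 2^{-1/p} \in (1/4, 1/2)$. Let $\vartheta$ be $\pi$ times its Cantor function, extended by $\vartheta(s + 1) = \vartheta(s) + \pi$. The curve with tangent angle $\vartheta$ is closed, convex and of class $\mathcal{C}^{1,p}$. Cut it at the endpoints of the intervals of generation $n$. Since the gaps carry no curvature,
\[
\sum |I|\kappa(I) = 2\pi b^n, \qquad \sum |I|^{1/2} \leq C \sum_{j \leq n} 2^j b^{j/2} \leq C b^{n(1/2 - p)}.
\]
Thus $\Sigma(t) \leq C t^{p - 1/2}$, which completes \ref{it:holder}.
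\end{proof}

It remains to establish the frequency domain result.

\begin{proof}[Proof of Theorem \ref{th:res}]
By \eqref{eq:no-spectrum} and complex conjugation, it is enough to prove \eqref{eq:res} for real $\omega \in \W_k$ with $k \in \F$ large. We keep the notation of Section \ref{sec:helm}.

\textbf{Step 1: The equation on the string.} For $\omega \in \W_k$, $\theta \in H^2(\Gamma_0)$ and $g \in L^2(\Gamma_0)$, consider
\begin{equation}
\label{eq:boundary}
B_\omega \theta \triangleq -\theta'' - \omega^2 \theta + N_\omega \theta = g.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $E_k$. Write $\Pi^\perp \triangleq \Id - \Pi$, $\theta_0 \triangleq \Pi\theta$ and $\theta_1 \triangleq \Pi^\perp \theta$. For $j \in \F \setminus \{k\}$ we have $|j^2 - \omega^2| \geq |j^2 - k^2|/4 \geq ck$. Hence $\|\theta_1'' + \omega^2 \theta_1\|_{\Gamma_0} \geq c \|\theta_1\|_*$.

By \eqref{eq:N}, $N_\omega$ is a small perturbation in this norm. So $\Pi^\perp B_\omega$ is an isomorphism from $H^2(\Gamma_0) \cap E_k^\perp$ onto $E_k^\perp$, with uniformly bounded inverse. Using \eqref{eq:N} again, every solution to \eqref{eq:boundary} satisfies
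\begin{gather}
\label{eq:nonres}
\|\theta_1\|_* + \|N_\omega\theta\|_{\Gamma_0} \leq C \{ \|\Pi^\perp g\|_{\Gamma_0} + \gamma^{1/4} \|\theta_0\|_* \}, \\
\label{eq:proj}
(k^2 - \omega^2) \theta_0 + \Pi N_\omega \theta = \Pi g.
\end{gather}
When $\omega$ is real, \eqref{eq:green} also gives the dissipation identity
\begin{equation}
\label{eq:dissipation}
\im \int_{\Gamma_0} g \overline{\theta} \, \d s = \alpha \omega \|P_\omega \theta\|^2_{\Gamma_1}.
\end{equation}

\textbf{Step 2: Estimate of the resonant modes.} Let $\omega$ be real. If $|\omega - k| > \eta_1$, then \eqref{eq:nonres} and \eqref{eq:proj} give $\|\theta_0\|_* \leq C \|g\|_{\Gamma_0}$. Otherwise, \eqref{eq:observed}, \eqref{eq:P} and \eqref{eq:nonres} give
\begin{align*}
c \gamma^{1/2} \|\theta_0\|_* &\leq k \|P_\omega\theta\|_{\Gamma_1} + \|P_\omega \theta_1\|_k \\
&\leq k \|P_\omega \theta\|_{\Gamma_1} + C \|g\|_{\Gamma_0} + C \gamma^{7/12} \|\theta_0\|_*.
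\end{align*}
The last term can be absorbed because $7/12 > 1/2$. By \eqref{eq:dissipation} and \eqref{eq:nonres}, we then have
\[
\gamma \|\theta_0\|_*^2 \leq C \|g\|_{\Gamma_0} \{ \|g\|_{\Gamma_0} + \|\theta_0\|_* \}.
\]
In both cases,
\begin{equation}
\label{eq:theta}
\|\theta\|_* \leq C \gamma^{-1} \|g\|_{\Gamma_0}.
\end{equation}

\textbf{Step 3: Return to the generator.} Let $V'$ be the antidual of $V$, and define $\T_\omega : V \to V'$ by
\[
\langle \T_\omega u, w \rangle \triangleq (u, w)_V + \i\alpha\omega \int_{\Gamma_1} u \overline{w} \, \d s - \omega^2 (u, w)_H.
\]
This is a compact perturbation of the isometric isomorphism $\T_0$. By \eqref{eq:no-spectrum}, it is invertible for real $\omega$.

Suppose that $\T_\omega u = (f, g_0) \in H$, and let $\theta \triangleq u_{|\Gamma_0}$. Then $u = u_f + P_\omega\theta$, where $u_f$ solves \eqref{eq:helm} with source $f$ and zero boundary data. The trace $\theta$ solves \eqref{eq:boundary} weakly with $g = g_0 - \partial_\nu u_f$; in particular it lies in $H^2(\Gamma_0)$. From \eqref{eq:nontrap}, \eqref{eq:string} and \eqref{eq:theta}, we get
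\[
\|\T_\omega^{-1}\|_{H \to V} + \omega \|\T_\omega^{-1}\|_{H \to H} \leq C/\gamma.
\]
The adjoint of $\T_\omega$ is its complex conjugate, so $\|\T_\omega^{-1}\|_{V' \to H} \leq C/\gamma$ as well. The identity $\|u\|_V^2 = \omega^2 \|u\|_H^2 + \re \langle \T_\omega u, u\rangle$ then yields $\|\T_\omega^{-1}\|_{V' \to V} \leq C\omega/\gamma$.

Finally, the solution to $(\A + \i\omega\Id)[u, v] = [f_1, f_2]$ is given by
\[
v = \T_\omega^{-1} (\i\omega f_2 - \T_0 f_1), \qquad u = (v + f_1)/(\i\omega).
\]
The four bounds on $\T_\omega^{-1}$ now prove \eqref{eq:res}.

\textbf{Step 4: Eigenvalues.} Let $\omega$ be complex with $|\omega - k| < \delta_0$. By Step 1, each $\theta_0 \in E_k$ is the projection of a unique $\theta \in H^2(\Gamma_0)$ with $\Pi^\perp B_\omega \theta = 0$. Setting $R(\omega)\theta_0 \triangleq \Pi N_\omega\theta$, we have
\[
B_\omega \theta = (k^2 - \omega^2) \theta_0 + R(\omega) \theta_0.
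\]
The operator $R(\omega)$ on the two-dimensional space $E_k \subset L^2(\Gamma_0)$ is holomorphic in $\omega$. By \eqref{eq:nonres}, its norm is at most $Ck\gamma^{1/4}$. By \eqref{eq:P} and \eqref{eq:nonres}, $\|P_\omega\theta\|_k \leq C\gamma^{1/2}\|\theta_0\|_*$. So for real $\omega$, \eqref{eq:dissipation} gives the better bound
\begin{equation}
\label{eq:imR}
|\im (R(\omega)\theta_0, \theta_0)_{L^2(\Gamma_0)}| \leq C k \gamma \|\theta_0\|^2_{\Gamma_0}.
\end{equation}

On the circle $|\omega - k| = \delta_0/2$, the quotient of $\det[(k^2 - \omega^2)\Id + R(\omega)]$ by $(k^2 - \omega^2)^2$ tends uniformly to one as $k \to +\infty$. By Rouch\'e's theorem, the determinant has a zero $\omega_k = \xi + \i y$ inside the circle. The bound on $R$ forces $|\omega_k - k| \leq C\gamma^{1/4}$.

Let $\theta_0$ be a null vector at $\omega_k$ with $\|\theta_0\|_{\Gamma_0} = 1$. By Cauchy's estimates, $R(\omega_k) - R(\xi)$ has norm at most $Ck\gamma^{1/4}|y|$. Hence, by \eqref{eq:imR},
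\[
2 \xi |y| = |\im (R(\omega_k)\theta_0, \theta_0)_{L^2(\Gamma_0)}| \leq Ck\gamma + Ck\gamma^{1/4} |y|,
\]
and therefore $|y| \leq C\gamma$.

For the corresponding $\theta$, the function $u \triangleq P_{\omega_k}\theta$ is non-zero and $\T_{\omega_k} u = 0$. Thus $[u, \i\omega_k u]$ is an eigenvector of $\A$ for the eigenvalue $\lambda_k \triangleq -\i\omega_k = y - \i\xi$. Since $\A$ is monotone and satisfies \eqref{eq:no-spectrum}, $y > 0$. Finally, \eqref{eq:res} gives $1/y \leq \|(\A + \i\xi\Id)^{-1}\|_{\L(\H)} \leq C/\gamma$. This proves \eqref{eq:eig}.
\end{proof}

\begin{thebibliography}{CEMZ24}

\bibitem[BDEM22]{bdem}
Lucie Baudouin, J\'er\'emi Dard\'e, Sylvain Ervedoza, and Alberto Mercado.
\newblock A unified strategy for observability of waves in an annulus with various boundary conditions.
\newblock {\em Mathematical Reports}, 24(74):59--112, 2022.

\bibitem[Buf17]{buffe}
R\'emi Buffe.
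\newblock Stabilization of the wave equation with {Ventcel} boundary condition.
\newblock {\em Journal de Math\'ematiques Pures et Appliqu\'ees}, 108(2):207--259, 2017.

\bibitem[CD98]{costabel}
Martin Costabel and Monique Dauge.
\newblock Un r\'esultat de densit\'e pour les \'equations de {Maxwell} r\'egularis\'ees dans un domaine lipschitzien.
\newblock {\em Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 327(9):849--854, 1998.

\bibitem[CEMZ24]{cemz}
Salah-Eddine Chorfi, Ghita El~Guermai, Lahcen Maniar, and Walid Zouhair.
\newblock Lipschitz stability for an inverse source problem of the wave equation with kinetic boundary conditions.
\newblock arXiv:2402.12902, 2024.

\bibitem[CMM25]{cmr}
Salah-Eddine Chorfi, Lahcen Maniar, and Roberto Morales.
\newblock Controllability and inverse problems for hyperbolic and dispersive equations with dynamic boundary conditions.
\newblock arXiv:2505.14795, 2025.

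\bibitem[Foc65]{fock}
Vladimir~A. Fock.
\newblock {\em Electromagnetic diffraction and propagation problems}.
\newblock Pergamon Press, 1965.

\bibitem[HL94]{harge}
Thierry Harg\'e and Gilles Lebeau.
\newblock Diffraction par un convexe.
\newblock {\em Inventiones Mathematicae}, 118(1):161--196, 1994.

\bibitem[LT92]{lasiecka}
Irena Lasiecka and Roberto Triggiani.
\newblock Uniform stabilization of the wave equation with {Dirichlet} or {Neumann} feedback control without geometrical conditions.
\newblock {\em Applied Mathematics and Optimization}, 25(2):189--224, 1992.

\bibitem[Lud99]{ludwig}
Monika Ludwig.
\newblock A characterization of affine length and asymptotic approximation of convex discs.
\newblock {\em Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 69:75--88, 1999.

\bibitem[McL00]{mclean}
William McLean.
\newblock {\em Strongly elliptic systems and boundary integral equations}.
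\newblock Cambridge University Press, 2000.

\bibitem[ML68]{morawetz}
Cathleen~S. Morawetz and Donald Ludwig.
\newblock An inequality for the reduced wave operator and the justification of geometrical optics.
\newblock {\em Communications on Pure and Applied Mathematics}, 21(2):187--203, 1968.

\bibitem[MS14]{moiola}
Andrea Moiola and Euan~A. Spence.
\newblock Is the {Helmholtz} equation really sign-indefinite?
\newblock {\em SIAM Review}, 56(2):274--312, 2014.

\bibitem[PV25]{parada}
Hugo Parada and Nicolas Vanspranghe.
\newblock Optimal stabilization rate for the wave equation with hyperbolic boundary condition.
\newblock arXiv:2512.19167, 2025.

\bibitem[RSS19]{rss}
Jan Rozendaal, David Seifert, and Reinhard Stahn.
\newblock Optimal rates of decay for operator semigroups on {Hilbert} spaces.
\newblock {\em Advances in Mathematics}, 346:359--388, 2019.

\bibitem[SZ95]{sjostrand}
Johannes Sj\"ostrand and Maciej Zworski.
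\newblock The complex scaling method for scattering by strictly convex obstacles.
\newblock {\em Arkiv f\"or Matematik}, 33(1):135--172, 1995.

\bibitem[Van22]{vanspranghe}
Nicolas Vanspranghe.
\newblock Wave equation with hyperbolic boundary condition: a frequency domain approach.
\newblock arXiv:2209.10872, 2022.

\end{thebibliography}

\end{document}
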